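\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{Separation-Free Spectral Super-Resolution\\ from Arbitrary Samples with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prony's method and subspace methods resolve arbitrarily close frequencies, but from a single snapshot they need equispaced, uncorrupted samples. Atomic norm methods accept missing data and outliers, but their guarantees then require separated frequencies. In this paper, we remove both restrictions. Let a sum of $K$ complex sinusoids in a band of width $B$ be sampled at $N$ arbitrary instants in a window of length $T$, and let $E$ samples be corrupted adversarially. We give a deterministic iteration, with polynomial cost per step, that converges globally and geometrically to the true signal whenever
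\[
N\ge BT+C(K+E)\log^2\Big(2+\frac{BT}{K+E}\Big),
\]
where $C$ is an absolute constant. Nothing is assumed about the separation, the amplitudes, or the positions of the samples and outliers. No method can give such a guarantee with fewer than $BT+K+2E$ samples. The iteration is also stable under bounded noise.
\end{abstract}

\textbf{Keywords:} Spectral super-resolution, separation-free, nonuniform sampling, outliers, Prony's method, Blaschke product

\section{Introduction}
Spectral super-resolution asks for the frequencies of a few superimposed sinusoids, given finitely many samples of their sum \cite{stoica,candes}. The user often has little control over those samples. Sensors are mounted where the platform allows, records have gaps, and some readings are wrong.

In this paper, we consider a signal with at most $K$ components,
\begin{equation}
x(t)=\sum_{k}s_ke^{i2\pi f_kt},\qquad |\Re f_k|\le B/2,\quad |\Im f_k|\le D,\label{eq:model}
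\end{equation}
where the frequencies $f_k$ are distinct and the amplitudes $s_k$ are nonzero complex numbers. The main case is $D=0$, while $D>0$ allows damping. Distinct instants $t_1,\dots,t_N\in[-T/2,T/2]$ are given, together with data
\begin{equation}
y_j=x(t_j)+e_j,\quad |e_j|\le\eta\quad (j\notin\cE),\qquad y_j\text{ arbitrary}\quad (j\in\cE).\label{eq:data}
\end{equation}
The outlier set $\cE$ is unknown and has at most $E$ elements. Only one channel is observed. In array terminology, the sources are fully coherent and the linear array has arbitrary geometry.

For equispaced samples without outliers, the noiseless problem is solved by Prony's method and its subspace descendants, however close the frequencies are \cite{stoica}. These methods depend on shift invariance. Atomic norm methods do not, and they tolerate randomly missing samples \cite{tang} and randomly placed outliers \cite{demix}, provided that the frequencies are separated. Yang, Mo, Tang and Xu \cite{yang} sought a method with the advantages of both families. They proved that a Capon-type weight makes the atomic norm separation-free when the data are complete and noiseless and there are enough channels for the amplitude matrix to have rank $K$. Missing data are treated there by simulation. For coherent sources they suggest spatial smoothing, which again needs shift invariance.

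Other results cover parts of the problem. Positive amplitudes can be recovered without separation from very general measurements \cite{schiebinger,eftekhari}. Hankel matrix completion succeeds for random samples under an incoherence condition \cite{chenchi}. It also succeeds without separation for a fixed pattern of missing samples, if $K$ times the number of missing samples is small enough \cite{xu}. Fourier interpolation algorithms need no separation but choose their own sampling instants \cite{ckps,cai}. For outliers in arbitrary positions, majority decoding uses $2K(2E+1)$ equispaced samples \cite{comer}. Kaltofen and Pernet \cite{kaltofen} observed that $2K+2E$ samples determine a real exponential sum, without giving an efficient decoder at that size.

For prescribed irregular instants, the standard approach is to interpolate the data onto a uniform grid first \cite{friedlander,peter}. With a fixed number of samples, the interpolation error acts as a noise floor and brings back a resolution limit. Iterative schemes that improve on this in practice have been proposed \cite{pan,wagner}, but we know of no proof of their global convergence. Uniqueness, on the other hand, is classical. A nonzero sum of $n$ sinusoids in a band of width $B$ has at most $BT+n-1$ zeros in an interval of length $T$ \cite{polya}; see \cite{bsy} for the use of such bounds in nonuniform sampling. Hence, for $D=\eta=0$, any
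\begin{equation}
N\ge BT+2K+2E\label{eq:ident}
\end{equation}
samples determine $x$. The zero count does not say how to find $x$.

In this paper, we show that $x$ can be found efficiently from almost as few samples as in \eqref{eq:ident}. The Nyquist count $BT$ keeps the coefficient one. The remaining term grows by a squared logarithm, and only by a constant factor if $BT=O(K+E)$. To our knowledge, no efficient separation-free method with a sample size independent of the target accuracy was previously known for arbitrary instants and complex amplitudes, even for $E=0$.

The idea is to interpolate the \emph{residual} of the current estimate, so that the interpolation error shrinks with the estimation error. The residual has at most $2K$ frequencies. We show that a small surplus of samples over $BT$, however it is distributed, determines the residual to very high relative accuracy on some small disc. This accuracy outweighs the loss in a suitably truncated Prony step, a loss that does not depend on the separation. Several ingredients are borrowed. The error locator is that of Welch and Berlekamp \cite{welch}, the growth estimate is of Tur\'an's type \cite{turan}, and the use of Blaschke products for interpolation is classical \cite{garnett}. Alternating a linear correction with an approximate projection is familiar from model-based compressed sensing \cite{hegde}. Pan, Blu and Vetterli \cite{pan} already refine an interpolation step using the current frequency estimates.

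Our notation is as follows. Logarithms are natural, $\log_+=\max\{\log,0\}$, and constants implied by $O(\cdot)$ are absolute. For a polynomial $p$, $\|p\|_1$ and $\|p\|_2$ are the norms of its coefficient vector. The Hardy space of the unit disc, with normalized arc length, is $H^2$. The pseudo-hyperbolic metric on the disc is $d(\zeta,\zeta')=|\zeta-\zeta'|/|1-\overline{\zeta'}\zeta|$.

Section \ref{sec:main} describes the method and states the main theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:cases} discusses special cases and Section \ref{sec:conclusion} concludes.

\section{Main Results}\label{sec:main}

\subsection{Necessary Number of Samples}
We first record what any guarantee for arbitrary instants must require.

\begin{prop}\label{prop:lower}
Let $B,T>0$, $D=\eta=0$ and $N<BT+K+2E$. Then there exist $N$ instants and data that are consistent with two different signals of the form \eqref{eq:model}.
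\end{prop}
\begin{proof}
Consider
\[
g(t)=\sin\big(\pi B'(t+T/2)\big)\prod_{l=1}^{K-1}\sin\big(\epsilon(t-\theta_l)\big).
\]
For $B'<B$ close to $B$, the first factor has $\lceil BT\rceil$ zeros in the window. Let the $\theta_l$ be $K-1$ other points of the window. For small $\epsilon>0$, the function $g\not\equiv0$ has at most $2K$ frequencies, all in the band. Thus $g=x^{\rm a}-x^{\rm b}$ for two signals of the form \eqref{eq:model}. Sample at these $\lceil BT\rceil+K-1$ zeros and at $2E$ further instants. Report $x^{\rm b}$ at $E$ of the further instants and $x^{\rm a}$ everywhere else. Both signals are consistent with any $N$ of these samples.
\end{proof}

\subsection{Iterated Prony Method}\label{sec:method}
The method is given the bounds $K\ge1$, $E$, $B$, $D$, but not $\eta$. Put $J=K+E+DT$ and
\begin{equation}
\lambda=\frac NJ,\quad R=\frac{T}{2(1-1/\lambda)},\quad \Omega=\pi BR,\quad M=4N,\quad \delta=\lambda^{-2},\quad \tau=\lambda^{-6}.\label{eq:param}
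\end{equation}
In this subsection and in Section \ref{sec:proof}, signals are regarded as entire functions of $\zeta=t/R$. The instants become $\zeta_j=t_j/R$, with $|\zeta_j|\le1-1/\lambda$. A frequency $f$ is represented by its \emph{node} $v=2\pi Rf/M$, so that $e^{i2\pi ft}=e^{iMv\zeta}$. We use the nested rectangles
\begin{equation}
\cR_a=\{v:\ M|\Re v|\le\Omega+aJ,\ \ M|\Im v|\le(7+a)J\},\qquad a=0,1,2,3.
\end{equation}

The band is encoded in the weighting function and the norm
\begin{equation}
W(\zeta)=e^{\Omega\varphi(\zeta)},\qquad \varphi(\zeta)=\frac{1-\zeta^2}{\pi\zeta}\log\frac{1+\zeta}{1-\zeta},\qquad \|F\|_W=\|F/W\|_{H^2}.\label{eq:W}
\end{equation}
To find a place where the samples are in surplus, define
\begin{equation}
\Phi_n(\zeta)=\sum_{j=1}^n\log_+\frac1{d(\zeta,\zeta_j)+\delta}-\log W(\zeta)\label{eq:Phi}
\end{equation}
on the grid $\cG=\{\tanh(u/2):u\in\delta\mathbb Z,\ |u|\le4\log\lambda\}$. Let $n\le N$ be the smallest integer for which
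\begin{equation}
\max_{\cG}\Phi_n\ge40J\log\lambda,\label{eq:choice}
\end{equation}
and let $z\in\cG$ attain the maximum. This preparation does not involve the data. The \emph{moments} of a signal $g$ are
\[
m_l(g)=(-i/M)^lg^{(l)}(z),\qquad l=0,1,\dots.
\]

Start from $x_0=0$. Given $x_\nu$, compute $x_{\nu+1}$ in three steps.

\emph{Step 1: weighted interpolation.} Over polynomials $\Lambda$ of degree at most $E$ with $\|\Lambda\|_2=1$, and functions $F\in H^2$, solve
\begin{equation}
\min\|F\|_W\quad\text{subject to}\quad F(\zeta_j)=\Lambda(\zeta_j)\big(y_j-x_\nu(\zeta_j)\big),\quad j=1,\dots,n.\label{eq:step1}
\end{equation}

\emph{Step 2: correction of the moments.} Choose $\tau'\in[\tau/2,\tau]$ such that $|\Lambda|\ge\lambda^{-8E}$ on the circle $|\zeta-z|=\tau'$, as in Lemma \ref{lem:circle} below. Set
\begin{equation}
\widetilde m_l=m_l(x_\nu)+\frac{(-i/M)^l\,l!}{2\pi i}\oint_{|\zeta-z|=\tau'}\frac{F(\zeta)\,{\rm d}\zeta}{\Lambda(\zeta)(\zeta-z)^{l+1}},\qquad 0\le l<2K.\label{eq:step2}
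\end{equation}

\emph{Step 3: truncated Prony step.} Take any polynomial $\chi(v)=\sum_{a=0}^K\chi_av^a$ with $\|\chi\|_1=1$ and
\begin{equation}
\sum_{a=0}^K\chi_a\widetilde m_{a+l}=0,\qquad0\le l<K.\label{eq:step3}
\end{equation}
One exists because there are more unknowns than equations. Let $p$ be the monic polynomial whose roots are the roots of $\chi$ in $\cR_2$, with multiplicity. Let $x_{\nu+1}$ be the unique signal with these nodes and with $m_l(x_{\nu+1})=\widetilde m_l$ for $l<\deg p$. As usual, a repeated node carries a polynomial amplitude, and $x_{\nu+1}=0$ if $p=1$.

All three steps are finite-dimensional. For fixed $\Lambda$, let $b_j=\Lambda(\zeta_j)(y_j-x_\nu(\zeta_j))/W(\zeta_j)$, and let $\m P=[(1-\zeta_j\zeta_{j'})^{-1}]$ be the Gram matrix of the reproducing kernels of $H^2$. The best $F$ in \eqref{eq:step1} is
\[
F(\zeta)=W(\zeta)\sum_{j=1}^n\frac{(\m P^{-1}\m b)_j}{1-\zeta_j\zeta},\qquad\|F\|_W^2=\m b^H\m P^{-1}\m b .
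\]
The best $\Lambda$ is therefore an eigenvector of a Hermitian matrix of order $E+1$. The integrals in \eqref{eq:step2} are sums of residues of explicit functions. One iteration thus requires one eigenvector, the roots of $\Lambda$ and $\chi$, and polynomially many (in $N$) arithmetic operations and evaluations of elementary functions. This is what we mean by polynomial cost. Rounding errors are not analyzed.

\subsection{Guarantee for Arbitrary Samples}
Let $\gamma\in(0,1]$ be any number such that $|t_j-t_{j'}|\ge\gamma T/N$ for $j\ne j'$. It enters neither the method nor the required sample size.

\begin{thm}\label{thm:main}
There exist absolute constants $C,C'$ for which the following holds. Assume \eqref{eq:model} and \eqref{eq:data}, let $J=K+E+DT$, and suppose that
\begin{equation}
N\ge BT+CJ\log^2\Big(2+\frac{BT}J\Big).\label{eq:cond}
\end{equation}
Then the method of Section \ref{sec:method} is well defined, every $x_\nu$ has at most $K$ frequencies, and
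\begin{equation}
\max_{|t|\le T/2}|x(t)-x_\nu(t)|\le\varepsilon_\nu:=\kappa\Big(2^{-\nu}\max_j|x(t_j)|+\eta\Big),\label{eq:signal}
\end{equation}
where $\kappa=\min\{(N/J)^{C'J/\gamma},\,(2/\gamma)^{C'N}\}$. Moreover, the frequencies $\widehat f_l$ of $x_\nu$, listed with multiplicity, satisfy
\begin{equation}
|s_k|\prod_{l\ne k}\frac{T|f_k-f_l|}N\ \prod_l\frac{T|f_k-\widehat f_l|}N\le\varepsilon_\nu\qquad\text{for every }k.\label{eq:freq}
\end{equation}
\end{thm}

When $\eta=0$, the iterates converge to $x$, and by \eqref{eq:freq} every true frequency is approached geometrically by an estimated one. Relative accuracy $\epsilon$ in \eqref{eq:signal} takes $O(N\log(2/\gamma)+\log(1/\epsilon))$ iterations, whatever the separation, the amplitudes and the size of the outliers. For $D=0$, Proposition \ref{prop:lower} shows that the term $BT$ in \eqref{eq:cond} is exact and that the second term is optimal up to the factor $C\log^2(2+BT/J)$.

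When $\eta>0$, the limiting signal error is at most $\kappa\eta$, again regardless of separation. For fixed $J$ and $\gamma$, the factor $\kappa$ is polynomial in $N$. The frequency error must depend on the separation. Suppose that $x$ has exactly $K$ components and that $\varepsilon_\nu$ is small enough for \eqref{eq:freq} to place an estimate within a quarter of the minimum separation of each $f_k$. Then \eqref{eq:freq} bounds $|f_k-\widehat f_k|$ by a multiple of $\varepsilon_\nu/(|s_k|\prod_{l\ne k}|f_k-f_l|^2)$. For a cluster of $\ell$ frequencies with spacing $\Delta$, this scales as $\Delta^{-(2\ell-2)}$. That is the minimax exponent even when the entire window is observed \cite{bgy}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
The proof compares two exponents. Passing between a sparse signal and its moments loses a factor $\lambda^{O(J)}$, uniformly in the frequencies. Interpolation near $z$ gains a larger power of $\lambda^{J}$. We establish the loss, then the gain, and then combine them.

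For any prescribed absolute constant $C_1\ge1$, condition \eqref{eq:cond} with $C$ large enough implies
\begin{equation}
\lambda\ge16,\qquad N-BT\ge C_1J\log^2\lambda.\label{eq:cond2}
\end{equation}
Indeed, with $\alpha=BT/J$ it reads $\lambda\ge\alpha+C\log^2(2+\alpha)$, so $\lambda$ is large. If $\lambda\ge2\alpha$, then $\lambda-\alpha\ge\lambda/2\ge C_1\log^2\lambda$. Otherwise $\log\lambda\le2\log(2+\alpha)$, and $\lambda-\alpha\ge\frac C4\log^2\lambda$. From \eqref{eq:param} and \eqref{eq:cond2} we obtain
\begin{equation}
T/2\le R\le T,\qquad \frac{2\Omega}\pi=\frac{BT}{1-1/\lambda}\le BT+2J\le N.\label{eq:Omega}
\end{equation}
Consequently, the nodes of $x$ lie in $\cR_0$, and $\cR_3$ lies in the unit disc. The distance from $\cR_a$ to the complement of $\cR_{a+1}$ is $J/M=1/(4\lambda)$.

\subsection{Separation-Free Estimates for Sparse Signals}
A signal $g$ with nodes $v_1,\dots,v_q$, listed with multiplicity, can be written as
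\[
g(\zeta)=\mu_g\big(v\mapsto e^{iMv(\zeta-z)}\big).
\]
Here $\mu_g$ is a linear combination of evaluations at the nodes, including derivatives of order below the multiplicity. We call it a functional with nodes $v_1,\dots,v_q$. It annihilates analytic multiples of $\prod_a(v-v_a)$, and $\mu_g(v^l)=m_l(g)$. We measure signals with at most $2K$ nodes by
\[
\|g\|=\max_{0\le l<2K}|m_l(g)|.
\]

\begin{lem}\label{lem:newton}
Let $\mu$ be a functional with at most $q$ nodes in $\cR_a$, where $a\le2$, and let $\Psi$ be analytic near $\cR_{a+1}$. Then
\begin{equation}
|\mu(\Psi)|\le(8\lambda)^q\max_{l<q}|\mu(v^l)|\ \max_{\cR_{a+1}}|\Psi|.\label{eq:newton}
\end{equation}
In particular, a signal $g$ with at most $2K$ nodes in $\cR_2$ satisfies
\begin{equation}
|g(\zeta)|\le\lambda^{13J}e^{\Omega|\Im\zeta|}\|g\|,\qquad|\zeta|\le1.\label{eq:growth}
\end{equation}
\end{lem}
\begin{proof}
We may assume that there are exactly $q$ nodes. The functional takes the same value on $\Psi$ and on its Hermite interpolant. In Newton's form, this gives
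\[
\mu(\Psi)=\sum_{l=0}^{q-1}\Psi[v_1,\dots,v_{l+1}]\ \mu\big((v-v_1)\cdots(v-v_l)\big).
\]
The boundary of $\cR_{a+1}$ has length at most $2\pi$. Cauchy's formula therefore bounds the $l$th divided difference by $(4\lambda)^{l+1}\max|\Psi|$. The polynomial $(v-v_1)\cdots(v-v_l)$ has $\|\cdot\|_1$-norm at most $2^l$. Summing over $l$ gives \eqref{eq:newton}.

For \eqref{eq:growth}, take $\Psi(v)=e^{iMv(\zeta-z)}$. Since $z$ is real and $|z|<1$, its modulus on $\cR_3$ is at most $e^{(\Omega+3J)|\Im\zeta|+20J}$. Finally, $(8\lambda)^{2K}e^{23J}\le\lambda^{13J}$ for $\lambda\ge16$.
\end{proof}

The next lemma involves no singular value of the Hankel matrix in \eqref{eq:step3}. This is why the separation never appears.

\begin{lem}\label{lem:prony}
If $|\widetilde m_l-m_l(x)|\le\epsilon$ for $0\le l<2K$, then the output $\widehat x$ of Step 3 satisfies $\|x-\widehat x\|\le\lambda^{5K}\epsilon$.
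\end{lem}
\begin{proof}
By \eqref{eq:step3} and $\|\chi\|_1=1$, we have $|\mu_x(v^l\chi)|\le\epsilon$ for $l<K$. The functional $\Psi\mapsto\mu_x(\chi\Psi)$ has at most $K$ nodes in $\cR_0$. Lemma \ref{lem:newton} yields
\begin{equation}
|\mu_x(\chi\Psi)|\le(8\lambda)^K\epsilon\max_{\cR_1}|\Psi|.\label{eq:chiPsi}
\end{equation}

Write $\chi=p\chi_{\rm o}$, where $\chi_{\rm o}=c\prod_a(v-w_a)$ and all $w_a\notin\cR_2$. For $v\in\cR_1$ we have $|v-w_a|\ge1/(4\lambda)$, and so $1+|w_a|\le2+|v-w_a|\le12\lambda|v-w_a|$. Hence
\[
1=\|\chi\|_1\le2^{\deg p}|c|\prod_a(1+|w_a|)\le(12\lambda)^K|\chi_{\rm o}(v)|,\qquad v\in\cR_1.
\]
Taking $\Psi=Q/\chi_{\rm o}$ in \eqref{eq:chiPsi}, we obtain for every polynomial $Q$ that
\begin{equation}
|\mu_x(pQ)|\le(96\lambda^2)^K\epsilon\|Q\|_1.\label{eq:pQ}
\end{equation}

For $l<2K$, divide $v^l=pQ+S$ with $\deg S<\deg p$. The quotient $Q$ is the polynomial part of $v^l/p$. The roots of $p$ lie in the unit disc, so the coefficients of $Q$ are dominated by those obtained for $p=(v-1)^{\deg p}$. Thus $\|Q\|_1\le\binom l{\deg p}\le4^K$ and $\|S\|_1\le1+8^K$. Since $\mu_{\widehat x}(pQ)=0$,
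\[
|m_l(x-\widehat x)|\le|\mu_x(pQ)|+|(\mu_x-\mu_{\widehat x})(S)|\le\big((384\lambda^2)^K+1+8^K\big)\epsilon\le\lambda^{5K}\epsilon.\qedhere
\]
\end{proof}

\subsection{Construction of the Interpolation Disc}
The function $\varphi$ in \eqref{eq:W} is analytic in the unit disc and extends continuously to its closure. At $\zeta=e^{i\theta}\ne\pm1$ we have $(1-\zeta^2)/\zeta=-2i\sin\theta$, and the logarithm has imaginary part $\frac\pi2\operatorname{sign}(\sin\theta)$. Therefore $\Re\varphi=|\sin\theta|$ on the circle, that is,
\begin{equation}
|W(\zeta)|=e^{\Omega|\Im\zeta|},\qquad|\zeta|=1.\label{eq:Wbd}
\end{equation}
In particular, $0\le\Re\varphi\le1$ in the disc. By Harnack's inequality, $\Re\varphi$ changes by at most $2\delta/(1-\delta)\le3\delta$ over a pseudo-hyperbolic distance $\delta$. Since $3\delta\Omega\le J$,
\begin{equation}
|W(\zeta)|\le e^J|W(\zeta')|\qquad\text{whenever }d(\zeta,\zeta')\le\delta.\label{eq:harnack}
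\end{equation}

The following lemma is the source of the coefficient one in front of $BT$.

\begin{lem}\label{lem:surplus}
If $C_1$ in \eqref{eq:cond2} is large enough, then $\max_\cG\Phi_N\ge40J\log\lambda$.
\end{lem}
\begin{proof}
Write $\zeta=\tanh(u/2)$ and $\zeta_j=\tanh(u_j/2)$. Then $|u_j|\le\log(2\lambda)\le L:=2\log\lambda$, and $d(\zeta,\zeta_j)=\tanh(|u-u_j|/2)$. Substitution in \eqref{eq:W} and \eqref{eq:Phi} gives
\[
\Phi_N(\zeta)=\sum_{j=1}^N\psi(u-u_j)-\frac{2\Omega}\pi\,\frac u{\sinh u},\qquad\psi(u)=\log_+\frac1{\tanh(|u|/2)+\delta}.
\]
We average over $u$, using
\begin{equation}
\int_{\mathbb R}\log\coth\frac{|u|}2\,{\rm d}u=\int_{\mathbb R}\frac u{\sinh u}\,{\rm d}u=4\sum_{l\ge0}\frac1{(2l+1)^2}=\frac{\pi^2}2.\label{eq:integrals}
\end{equation}
Both integrals are evaluated by expanding in powers of $e^{-|u|}$. We also use
\begin{equation}
\int_0^b\log(1+c/s)\,{\rm d}s=b\log(1+c/b)+c\log(1+b/c),\qquad b,c>0.\label{eq:logint}
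\end{equation}

Since $\coth(s/2)\le1+2/s$ for $s>0$,
\[
\psi(u)\ge\log\coth\frac{|u|}2-\delta-\log\Big(1+\frac{2\delta}{|u|}\Big).
\]
The range $|u|>L$ contributes $O(e^{-L})=O(\delta)$ to the first integral in \eqref{eq:integrals}. With \eqref{eq:logint}, it follows that $\int_{-L}^L\psi\ge\pi^2/2-O(\delta\log\lambda)$.

For a nonnegative unimodal function, a Riemann sum of mesh $\delta$ differs from the integral by at most $2\delta$ times the maximum. We have $\psi\le2\log\lambda$ and $u/\sinh u\le1$. Moreover, the range $|u|\le2L$ of the grid contains $[u_j-L,u_j+L]$ for every $j$. Hence, by \eqref{eq:Omega},
\[
\delta\sum_{\zeta\in\cG}\Phi_N(\zeta)\ge\frac{\pi^2}2\Big(N-\frac{2\Omega}\pi\Big)-O(N\delta\log\lambda)\ge\frac{\pi^2}2(N-BT)-O(J).
\]
Since $\delta|\cG|\le9\log\lambda$, the claim follows from \eqref{eq:cond2}.
\end{proof}

Thus $n$ and $z$ in \eqref{eq:choice} exist, and $n\ge1$ because $\Phi_0\le0$. Each sample adds at most $2\log\lambda$ to \eqref{eq:Phi}. By the minimality of $n$,
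\begin{equation}
40J\log\lambda\le\Phi_n(z)=\max_\cG\Phi_n\le42J\log\lambda.\label{eq:twosided}
\end{equation}
The lower bound will give accuracy and the upper bound will give stability. Let $\cD=\{\zeta:|\zeta-z|\le\tau\}$. Since $1-|z|\ge2/(1+\lambda^4)\ge\lambda^{-4}$,
\begin{equation}
d(\zeta,z)\le\frac{\tau}{1-|z|}\le\delta,\qquad1-|\zeta|^2\ge\lambda^{-6},\qquad\zeta\in\cD.\label{eq:disc}
\end{equation}

\begin{prop}\label{prop:disc}
The disc $\cD$ has the following properties.
\begin{itemize}
\item[(a)] If $h\in H^2$ vanishes at all but at most $E$ of $\zeta_1,\dots,\zeta_n$, then $\max_\cD|h|\le\lambda^{-34J}\|h\|_W$.
\item[(b)] For any $c_1,\dots,c_n$ of modulus at most one, there exists $G\in H^2$ with $G(\zeta_j)=c_j$, $\|G\|_W\le\kappa_1$ and $\max_\cD|G|\le\kappa_1$, where $\kappa_1=\min\{\lambda^{O(J/\gamma)},(2/\gamma)^{O(N)}\}$.
\end{itemize}
\end{prop}
\begin{proof}
For $I\subset\{1,\dots,n\}$, let $b_I(\zeta)=\prod_{j\le n,\,j\notin I}\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}$ be the Blaschke product that omits $I$. By \eqref{eq:disc} and the triangle inequality, its $j$th factor has modulus $d(\zeta,\zeta_j)\le\min\{1,d(z,\zeta_j)+\delta\}$ on $\cD$. Together with \eqref{eq:harnack} and \eqref{eq:twosided}, this gives
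\begin{equation}
\max_\cD|Wb_I|\le e^Je^{-\Phi_n(z)}\lambda^{2|I|}\le\lambda^{-39J+2|I|}.\label{eq:Wb}
\end{equation}

For (a), factor $h=Wb_Ih_1$ with $|I|\le E$ and $\|h_1\|_{H^2}=\|h\|_W$. On $\cD$ we have $|h_1(\zeta)|\le(1-|\zeta|^2)^{-1/2}\|h_1\|_{H^2}\le\lambda^3\|h\|_W$. Since $2E+3\le5J$, the claim follows from \eqref{eq:Wb}.

For (b), take
\[
G=\sum_{j=1}^nc_j\frac{Wb_{\{j\}}}{W(\zeta_j)b_{\{j\}}(\zeta_j)}.
\]
Each numerator has $\|\cdot\|_W$-norm one, and by \eqref{eq:Wb} it has modulus at most one on $\cD$. It remains to bound the denominators from below. Fix $j$, write $d_{j'}=d(\zeta_j,\zeta_{j'})$, and choose $\zeta\in\cG$ with $d(\zeta,\zeta_j)\le\delta$. Then $d(\zeta,\zeta_{j'})+\delta\le d_{j'}+2\delta$. Using \eqref{eq:harnack}, we obtain
\begin{equation}
-\log|W(\zeta_j)b_{\{j\}}(\zeta_j)|\le\Phi_n(\zeta)+J+\sum_{j'\le n,\,j'\ne j}\log\Big(1+\frac{2\delta}{d_{j'}}\Big).\label{eq:denom}
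\end{equation}
If $\zeta_{j'}$ is the $l$th neighbor of $\zeta_j$ on either side, then $d_{j'}\ge|\zeta_j-\zeta_{j'}|/2\ge\gamma l/(2N)$, and so $2\delta/d_{j'}\le J/(\gamma l)$. The sum in \eqref{eq:denom} is therefore at most $2\int_0^N\log(1+J/(\gamma s))\,{\rm d}s$. By \eqref{eq:logint}, this is at most
\[
2\min\Big\{\frac J\gamma\big(1+\log(1+\lambda)\big),\ N\big(1+\log(2/\gamma)\big)\Big\}.
\]
Finally, $\Phi_n(\zeta)\le42J\log\lambda$, $n\le\lambda^{2J}$ and $\lambda^J\le e^N$. This proves (b).
\end{proof}

\subsection{Validation of the Iteration}
We first show that the circle required in Step 2 exists and can be found.

\begin{lem}\label{lem:circle}
Let $\deg\Lambda\le E$ and $\|\Lambda\|_2=1$. Then $|\Lambda|\ge\lambda^{-8E}$ on $|\zeta-z|=\tau'$ for some $\tau'\in[\tau/2,\tau]$, which can be selected from at most $E+1$ explicit candidates.
\end{lem}
\begin{proof}
Write $\Lambda=c\prod_l(\zeta-a_l)$ and $\rho_l=|a_l-z|$. Then $1\le\|\Lambda\|_1\le|c|\prod_l(2+\rho_l)$. On the circle of radius $\tau'$, therefore,
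\[
|\Lambda|\ge\prod_l\frac{|\tau'-\rho_l|}{2+\rho_l}.
\]
A factor with $\rho_l\ge2$ is at least $1/4$. Suppose that $q$ factors have $\rho_l<2$. If $q=0$, take $\tau'=\tau$. Otherwise, let $\tau'$ maximize $\prod_{\rho_l<2}|\tau'-\rho_l|$ over the $q+1$ extremal points of the Chebyshev polynomial of degree $q$ on $[\tau/2,\tau]$. By Chebyshev's alternation argument, a real monic polynomial of degree $q$ has modulus at least $2(\tau/8)^q$ at one of these points. In both cases, $|\Lambda|\ge(\tau/32)^E\ge\lambda^{-8E}$.
\end{proof}

\begin{prop}\label{prop:step}
Every iteration satisfies
\begin{equation}
\|x-x_{\nu+1}\|\le\lambda^{-2J}\|x-x_\nu\|+2\lambda^{18J}\kappa_1\eta.\label{eq:contract}
\end{equation}
\end{prop}
\begin{proof}
The residual $r=x-x_\nu$ has at most $2K$ nodes, all in $\cR_2$. Set $e_j=0$ for $j\in\cE$. Let $\Pi$ be any polynomial of degree at most $E$ with $\|\Pi\|_2=1$. On the closed unit disc, $|\Pi|\le\sqrt{E+1}\le\lambda^J$. Proposition \ref{prop:disc}(b) thus provides a function $G_\Pi$ with $G_\Pi(\zeta_j)=\Pi(\zeta_j)e_j$ for $j\le n$, and
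\begin{equation}
\|G_\Pi\|_W\le\lambda^J\kappa_1\eta,\qquad\max_\cD|G_\Pi|\le\lambda^J\kappa_1\eta.\label{eq:GPi}
\end{equation}
Put $F_\Pi=\Pi r+G_\Pi$. By \eqref{eq:growth} and \eqref{eq:Wbd},
\begin{equation}
\|F_\Pi\|_W\le\Theta:=\lambda^{14J}\|r\|+\lambda^J\kappa_1\eta.\label{eq:Theta}
\end{equation}
By \eqref{eq:data},
\begin{equation}
F_\Pi(\zeta_j)=\Pi(\zeta_j)\big(y_j-x_\nu(\zeta_j)\big),\qquad j\le n,\ j\notin\cE.\label{eq:FPi}
\end{equation}

First let $\Pi$ be the normalized multiple of $\prod_{j\in\cE}(\zeta-\zeta_j)$. Then \eqref{eq:FPi} also holds for $j\in\cE$, where both sides vanish. Hence $(\Pi,F_\Pi)$ is feasible in \eqref{eq:step1}, and the minimizer $(\Lambda,F)$ has $\|F\|_W\le\Theta$.

Next let $\Pi=\Lambda$. By \eqref{eq:FPi} and \eqref{eq:Theta}, the function $h=F-F_\Lambda$ vanishes at every $\zeta_j$ with $j\le n$ and $j\notin\cE$, and $\|h\|_W\le2\Theta$. Proposition \ref{prop:disc}(a) and \eqref{eq:GPi} give
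\begin{equation}
\max_\cD|F-\Lambda r|\le2\lambda^{-34J}\Theta+\lambda^J\kappa_1\eta\le\lambda^{-19J}\|r\|+2\lambda^J\kappa_1\eta.\label{eq:local}
\end{equation}

If $F/\Lambda$ were replaced by $r$ in \eqref{eq:step2}, Cauchy's formula would give exactly $m_l(x)$. For $l<2K$ we have $l!\le(2N)^l$ and $M\tau'\ge2N\lambda^{-6}$. Hence, by Lemma \ref{lem:circle},
\[
|\widetilde m_l-m_l(x)|\le\frac{l!}{(M\tau')^l}\,\lambda^{8E}\max_\cD|F-\Lambda r|\le\lambda^{12J}\max_\cD|F-\Lambda r|.
\]
Combining this with \eqref{eq:local} and Lemma \ref{lem:prony} proves \eqref{eq:contract}.
\end{proof}

We can now finish the proof of Theorem \ref{thm:main}. Iterating \eqref{eq:contract} from $x_0=0$ gives
\[
\|x-x_\nu\|\le2^{-\nu}\|x\|+4\lambda^{18J}\kappa_1\eta.
\]
To bound $\|x\|$, let $Y=\max_j|x(\zeta_j)|$. The all-zero data satisfy \eqref{eq:data} for the same signal $x$ with noise level $Y$. On those data the method returns $F=0$, $\widetilde m_l=0$ and $x_1=0$. Proposition \ref{prop:step} then says that $\|x\|\le\frac12\|x\|+2\lambda^{18J}\kappa_1Y$. Returning to the actual data, we conclude that
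\begin{equation}
\|x-x_\nu\|\le4\lambda^{18J}\kappa_1(2^{-\nu}Y+\eta).\label{eq:final}
\end{equation}
A factor $\lambda^{O(J)}$ can be absorbed in either expression for $\kappa$, since $\gamma\le1$ and $\lambda^J\le e^N$. Thus \eqref{eq:signal} follows from \eqref{eq:final} and \eqref{eq:growth} at real $\zeta$.

For \eqref{eq:freq}, let $v_l$ and $\widehat v_l$ be the nodes of $x$ and $x_\nu$, and set
\[
Q(v)=\prod_{l\ne k}(v-v_l)\prod_l(v-\widehat v_l).
\]
Then $\deg Q<2K$, $\|Q\|_1\le4^K$ and $\mu_{x_\nu}(Q)=0$. Therefore
\[
|s_ke^{iMv_kz}Q(v_k)|=|(\mu_x-\mu_{x_\nu})(Q)|\le4^K\|x-x_\nu\|.
\]
Here $|e^{iMv_kz}|\ge e^{-7J}$. The nodes of two frequencies $f,f'$ are at distance $\frac{\pi R}{2N}|f-f'|\ge\frac\pi4\cdot\frac TN|f-f'|$. Hence \eqref{eq:freq} also follows from \eqref{eq:final}, and the proof is complete.\qed

\section{Special Cases}\label{sec:cases}
We illustrate Theorem \ref{thm:main} in three settings.

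\emph{Missing data and outliers on a uniform grid.} Let the instants be integers, and let $D=0$ and $B<1$. This describes a half-wavelength array with failed sensors, whose sources lie in a known sector. Suppose that $N\ge(B+\epsilon)T$ samples survive, in any pattern, where $0<\epsilon<1/2$. Then \eqref{eq:cond} holds whenever
\[
K+E\le\frac{c\,\epsilon T}{\log^2(1/\epsilon)}
\]
for a small absolute constant $c$. The numbers of components, missing samples and outliers can thus all be proportional to $T$ at once. For $B=1$ this is impossible even with complete data. A periodic train of unit impulses with period $2K$ has $2K$ frequencies and only about $T/(2K)$ nonzero samples, which forces $KE=O(T)$. Any fixed amount of oversampling therefore replaces a condition on the product $KE$ by a condition on the sum $K+E$, and the decoder remains efficient.

\emph{Narrow bands.} Let $D=0$ and $BT=O(K+E)$. This includes the case where all frequencies lie within a few Rayleigh lengths, in which the unweighted atomic norm can fail \cite{yang}. Then $O(K+E)$ arbitrary samples suffice, which is the optimal order.

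\emph{Real exponentials and Gaussian pulses.} For $B=0$, the theorem recovers a signed sum of $K$ real exponentials from $O(K+E+DT)$ arbitrary samples. A sum of Gaussian pulses $e^{-(t-\theta_k)^2/(2\sigma^2)}$ with $|\theta_k|\le T/2$ becomes such a sum after multiplication by $e^{t^2/(2\sigma^2)}$, with $DT=T^2/(4\pi\sigma^2)$. Hence $O(K+E+T^2/\sigma^2)$ arbitrary samples suffice for Gaussian deconvolution. Neither the positivity used in \cite{schiebinger,eftekhari} nor the separation used in \cite{bernstein} is needed.

\section{Conclusion}\label{sec:conclusion}
We showed that separation-free spectral super-resolution does not need equispaced samples, independent channels or positive amplitudes. Slightly more than the Nyquist number of samples suffices for globally convergent recovery, with the samples and the outliers in arbitrary positions. The result is theoretical: the constants are large, the noise bound is exponential in $K+E$, and we report no experiments. It remains open whether the squared logarithm can be removed, and whether efficient recovery is possible at the uniqueness bound \eqref{eq:ident} itself.

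\begin{thebibliography}{99}\small
\bibitem{stoica} P. Stoica and R. Moses, \emph{Spectral Analysis of Signals}. Prentice Hall, 2005.
\bibitem{candes} E. J. Cand\`es and C. Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol. 67, 2014.
\bibitem{tang} G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{demix} C. Fernandez-Granda, G. Tang, X. Wang, and L. Zheng, ``Demixing sines and spikes: Robust spectral super-resolution in the presence of outliers,'' \emph{Inf. Inference}, vol. 7, 2018.
\bibitem{yang} Z. Yang, Y.-L. Mo, G. Tang, and Z. Xu, ``Separation-free spectral super-resolution via convex optimization,'' arXiv:2211.15361, 2022.
\bibitem{schiebinger} G. Schiebinger, E. Robeva, and B. Recht, ``Superresolution without separation,'' arXiv:1506.03144, 2015.
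\bibitem{eftekhari} A. Eftekhari, J. Tanner, A. Thompson, B. Toader, and H. Tyagi, ``Sparse non-negative super-resolution -- simplified and stabilised,'' arXiv:1804.01490, 2018.
\bibitem{chenchi} Y. Chen and Y. Chi, ``Robust spectral compressed sensing via structured matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{xu} W. Xu, J. Yi, S. Dasgupta, J.-F. Cai, M. Jacob, and M. Cho, ``Separation-free super-resolution from compressed measurements is possible: An orthonormal atomic norm minimization approach,'' arXiv:1711.01396, 2017.
\bibitem{ckps} X. Chen, D. M. Kane, E. Price, and Z. Song, ``Fourier-sparse interpolation without a frequency gap,'' arXiv:1609.01361, 2016.
\bibitem{cai} D. Cai, X. Chen, X. Shao, and Y. Wang, ``Improved algorithms for learning Fourier-sparse signals,'' arXiv:2608.06385, 2026.
\bibitem{comer} M. T. Comer, E. L. Kaltofen, and C. Pernet, ``Sparse polynomial interpolation and Berlekamp/Massey algorithms that correct outlier errors in input values,'' in \emph{Proc. ISSAC}, 2012.
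\bibitem{kaltofen} E. L. Kaltofen and C. Pernet, ``Sparse polynomial interpolation codes and their decoding beyond half the minimum distance,'' in \emph{Proc. ISSAC}, 2014.
\bibitem{friedlander} B. Friedlander, ``The root-MUSIC algorithm for direction finding with interpolated arrays,'' \emph{Signal Process.}, vol. 30, 1993.
\bibitem{peter} T. Peter, D. Potts, and M. Tasche, ``Nonlinear approximation by sums of exponentials and translates,'' \emph{SIAM J. Sci. Comput.}, vol. 33, 2011.
\bibitem{pan} H. Pan, T. Blu, and M. Vetterli, ``Towards generalized FRI sampling with an application to source resolution in radioastronomy,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{wagner} M. Wagner, Y. Park, and P. Gerstoft, ``Gridless DOA estimation and root-MUSIC for non-uniform linear arrays,'' \emph{IEEE Trans. Signal Process.}, vol. 69, 2021.
\bibitem{polya} G. P\'olya and G. Szeg\H{o}, \emph{Problems and Theorems in Analysis I}, Part III, Problem 206. Springer, 1972.
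\bibitem{bsy} D. Batenkov, N. Sarig, and Y. Yomdin, ``Accuracy of algebraic Fourier reconstruction for shifts of several signals,'' \emph{Sampl. Theory Signal Image Process.}, vol. 13, 2014.
\bibitem{welch} L. R. Welch and E. R. Berlekamp, ``Error correction for algebraic block codes,'' U.S. Patent 4,633,470, 1986.
\bibitem{turan} P. Tur\'an, \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.
\bibitem{garnett} J. B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{hegde} C. Hegde, P. Indyk, and L. Schmidt, ``Approximation algorithms for model-based compressive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{bgy} D. Batenkov, G. Goldman, and Y. Yomdin, ``Super-resolution of near-colliding point sources,'' \emph{Inf. Inference}, vol. 10, 2021.
\bibitem{bernstein} B. Bernstein and C. Fernandez-Granda, ``Deconvolution of point sources: A sampling theorem and robustness guarantees,'' arXiv:1707.00808, 2017.
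\end{thebibliography}

\end{document}
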